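# Reward Machine Memory Is Visible in Almost Every Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward machine stores the progress of a multi-stage task in a finite memory that an observer cannot see. Existing methods recover this memory from a policy by collecting pairs of trajectories after which the agent acts differently, and their guarantees use exponentially many trajectories. We show that pairs after which the agent acts identically are just as informative. Consider environments in which every action can slip to any of at least two successor states. For every reward machine and almost every choice of the transition probabilities, a maximum entropy agent has the same action distribution after two trajectories ending in the same state if and only if the two remaining tasks are the same. The proof rests on the Ax–Schanuel theorem. As a result, every reward machine can be learned up to policy equivalence from a number of exact policy queries that is linear in its size. No labels, rewards, equivalence queries or size bound are needed. We prove that exponentially many queries can be necessary if either genericity or exactness is dropped. Finally, we give a polynomial sample bound for learning from passive state trajectories when the rewards are slightly perturbed and the action probabilities are not too small.

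## 1 Introduction

A robot performing a task in stages has to remember how far it has progressed. Reward machines (RMs) describe this memory by a finite automaton that reads high-level events and emits rewards [18]. Since such machines are hard to write by hand, one would like to infer them from an expert.

Shehab, Aspeel and Ozay [15,16] study this problem when the expert is a maximum entropy agent whose rewards and machine nodes are hidden. In [16], the labeling function is hidden too. Their method encodes *negative examples*, which are pairs of trajectories followed by different action distributions, in a satisfiability problem. They prove that, for a machine with at most $n$ nodes and a state space $\mathcal S$, trajectories longer than $|\mathcal S|n^2$ add no constraints. There are exponentially many trajectories up to that depth. They therefore propose a heuristic for choosing queries, and they leave a better termination test and robustness to finite data as open directions.

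Efficient automata learning usually relies on one of three kinds of help. The first is a teacher who supplies counterexamples [2,20]. Without one, a combination lock forces exponentially many queries [1,11]. The second is a random output at every node [3,8]. The third is an assumption that distinct nodes are statistically distinguishable [6,7,14], which can fail on standard benchmarks [12]. Conditional queries also allow a process to be approximated in distribution [10], but this does not identify its behavior on rare trajectories.

We show that a fourth kind of help is already present in the problem: *the expert is optimal*. An optimal agent plans ahead, so its present choice depends on its whole future task. Different futures might still produce the same choice. Our main theorem says that, outside a null set of transition kernels, they never do. The machine is arbitrary. It may be very large, cyclic and symmetric, with a single nonzero reward. Only the transition probabilities are generic, and their number does not grow with the machine. With exact policy access, as assumed in [16], inference then reduces to a breadth-first search with at most $|\mathcal S|+nE$ queries, where $E$ counts the edges of the environment.

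**Notation:** We write $\mathbb R^X$ for the real functions on a finite set $X$, and $\operatorname{im}B$ for the image of a linear map. The transcendence degree of a field over a subfield $F$ is $\operatorname{trdeg}_F$. The exponential of a vector is taken coordinatewise.

## 2 Preliminaries

### 2.1 Markov decision processes and reward machines

Fix a finite state set $\mathcal S$, a set $\mathcal S_0\subseteq\mathcal S$ of initial states, a set $\mathcal A$ of $m\ge2$ actions, and a discount factor $\gamma\in(0,1)$. Each state $s$ has a set of successors $N(s)\subseteq\mathcal S$. Throughout, we assume
$$|N(s)|\ge2\quad\text{for every }s,$$
and we put $E=\sum_s|N(s)|$. A *trajectory* is a finite path in this graph that starts in $\mathcal S_0$.

A *kernel* $P$ assigns to each $(s,a)$ a distribution $P(\cdot|s,a)$ on $N(s)$. The kernels form a polytope $\Theta$, and "almost every" refers to Lebesgue measure on its affine hull. In the relative interior of $\Theta$, every action can slip to every successor. A kernel that does not depend on the action is called *passive* and is written $p(t|s)$.

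A *labeled reward machine* consists of:

- a finite set $\mathcal U$ of $n$ nodes, with an initial node $u_I$;
- a labeling function $L:\mathcal S\to\mathrm{AP}$, where $\mathrm{AP}$ is a finite alphabet;
- a transition function $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$ and an output function $\delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R$.

### 2.2 Product MDP

Let $X=\mathcal S\times\mathcal U$ and $X_s=\{s\}\times\mathcal U$. For $x=(s,u)$ and $t\in N(s)$, write
$$xt=\big(t,\delta_{\mathbf u}(u,L(t))\big),\qquad r(x,t)=\delta_{\mathbf r}(u,L(t)).$$
The product state reached by a trajectory $\tau$ is $x_\tau$. As in [16], the first state of $\tau$ triggers a transition from $u_I$.

The agent maximizes its expected discounted reward plus $\lambda$ times its discounted action entropy, with $\lambda>0$. After dividing the rewards by $\lambda$, we may take $\lambda=1$. The optimal policy is given by the soft Bellman equations (see [5]). For $x\in X_s$,
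$$
\begin{aligned}
Q(x,a)&=\sum_tP(t|s,a)\big[r(x,t)+\gamma V(xt)\big],\\
V(x)&=\log\frac1m\sum_ae^{Q(x,a)},\qquad \pi_P(a|x)=\frac1me^{Q(x,a)-V(x)}.
\end{aligned}\tag{1}
$$
The factor $1/m$ shifts the usual value function by a constant. These equations are the fixed-point equations of a contraction, so $V$ is unique and continuous in $P$. Their Jacobian in $V$ is the identity minus $\gamma$ times a stochastic matrix. By the implicit function theorem, $V$ and $\pi_P$ are real analytic in the interior of $\Theta$.

## 3 Problem Statement

### 3.1 History Policy and Task Equivalence

The *history policy* is $\pi_{\mathrm h}(\cdot|\tau)=\pi_P(\cdot|x_\tau)$. A *query* returns this distribution for a chosen trajectory $\tau$. Following [16], two labeled machines are *policy-equivalent* under $P$ if their history policies coincide. A machine is *minimal* if no policy-equivalent machine has fewer nodes.

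We also need an equivalence that does not refer to the kernel. For $x\in X_s$ and an infinite path $\omega=t_1t_2\cdots$ leaving $s$, define the return
$$G(x;\omega)=\sum_{i\ge0}\gamma^i\,r(xt_1\cdots t_i,\,t_{i+1}).$$

**Definition 1.** Two product states $x,y\in X_s$ are **task-equivalent**, written $x\sim y$, if $G(x;\omega)-G(y;\omega)$ does not depend on $\omega$.

The next lemma is a form of the invariance of optimal policies under reward shaping [13]; see also [19].

**Lemma 1.** *If $x,y\in X_s$ and $x\sim y$, then $xt\sim yt$ for all $t\in N(s)$, and $\pi_P(\cdot|x)=\pi_P(\cdot|y)$ for all $P\in\Theta$.*

*Proof.* Let $\Delta(x,y)$ be the constant difference of returns. Separating the first step gives $xt\sim yt$ and
$$\Delta(x,y)=r(x,t)-r(y,t)+\gamma\Delta(xt,yt).$$
Let $M$ be the maximum of $|V(x)-V(y)-\Delta(x,y)|$ over equivalent pairs. By (1), $|Q(x,a)-Q(y,a)-\Delta(x,y)|\le\gamma M$ for every $a$, and hence $M\le\gamma M$. So $M=0$, and $Q(x,\cdot)-Q(y,\cdot)$ is constant. ∎

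The classes of reachable product states therefore form a deterministic automaton, which we call the **task automaton**. It does not depend on $P$, and it is sufficient memory for optimal behavior under every kernel in $\Theta$.

### 3.2 Formal problem statement

We consider three questions.

- **(P1)** If two trajectories end in the same state and do not form a negative example, may they be merged?
- **(P2)** Can a policy-equivalent machine be learned from polynomially many queries, with a correct stopping rule?
- **(P3)** When can queries be replaced by polynomially many raw state trajectories?

## 4 Methodology

### 4.1 A Converse for Negative Examples

**Definition 2.** A kernel $P$ is **revealing** for a labeled machine if, for all $s\in\mathcal S$ and $x,y\in X_s$,
$$\pi_P(\cdot|x)=\pi_P(\cdot|y)\iff x\sim y.$$

Our main result answers (P1).

> **Theorem 1 (Visible Memory).** For every labeled reward machine and every $\gamma\in(0,1)$, the kernels that are not revealing form a closed subset of $\Theta$ of measure zero.

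Under a revealing kernel, the current state and the current action distribution together determine the class in the task automaton. In particular, once the next state is known, they determine the next action distribution.

**Corollary 1.** *Fix a countable set $\mathbb D\subset\mathbb R$, such as $\mathbb Q$. Almost every kernel $P$ has both of the following properties.*

1. *It is revealing for all machines with rewards in $\mathbb D$, of all sizes.*
2. *If two such machines have the same action distribution under $P$ at each initial state, then their returns from each initial state differ by a constant. They are then policy-equivalent under every kernel in $\Theta$.*

*Proof.* There are countably many such machines up to renaming, which gives the first property. For the second, write both machines with the identity labeling. Apply the first property and Lemma 1 to their disjoint union. ∎

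Some restriction on the rewards is needed for a statement that is uniform over machines. Indeed, once $P$ is fixed, any one-time reward can be shifted by a real constant so that its soft value is zero. It then has no effect on earlier decisions.

### 4.2 Proof of Theorem 1

The proof has three parts. We first study the rational linear relations among the log-probabilities of the policy, viewed as functions of $P$. The space cut out by these relations turns out to be closed under a squaring operation. We then use squaring to move test functions backward along the edges of the machine. Finally, we show that these test functions separate inequivalent states.

The one external result we need is the following. The way we apply it, through the smallest rational subspace containing a family of logarithms, is familiar from work on atypical intersections (see [9]).

**Theorem (Ax [4]).** *Let $f_1,\dots,f_h\in\mathbb C[[\theta_1,\dots,\theta_k]]$ have zero constant terms and be linearly independent over $\mathbb Q$. Then*
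$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_h,e^{f_1},\dots,e^{f_h})\ \ge\ h+\operatorname{rank}\big(\partial f_i/\partial\theta_j\big).$$

We identify $\mathbb R^X$ with the functions in $\mathbb R^{X\times\mathcal A}$ that do not depend on the action. A function $\zeta\in\mathbb R^{X\times\mathcal A}$ is *centered* if $\sum_a\zeta(x,a)=0$ for all $x$. Let $C$ be the projection that subtracts the average over actions, and let
$$\Lambda(\zeta)(x)=\log\frac1m\sum_ae^{\zeta(x,a)}.$$
For $x\in X_s$ and $v\in\mathbb R^X$, put
$$\bar r_P(x,a)=\sum_tP(t|s,a)r(x,t),\qquad (B_Pv)(x,a)=\gamma\sum_tP(t|s,a)v(xt)-v(x).$$
With $z_P=\log(m\pi_P)$, equations (1) read
$$z_P=\bar r_P+B_PV,\qquad\Lambda(z_P)=0.\tag{2}$$

We will use two elementary facts.

- If $B_Pv$ is centered, then averaging over actions gives $\|v\|_\infty\le\gamma\|v\|_\infty$, so $v=0$. In particular, $B_P$ is injective.
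- If $p$ is passive, then $z_p=0$ and $\operatorname{im}B_p=\mathbb R^X$.

**Definition 3.** Let $H\subseteq\mathbb R^{X\times\mathcal A}$ be the common solution space of all homogeneous linear equations with integer coefficients that hold for every $z_P$, $P\in\Theta$. Put $W=H\cap\mathbb R^X$ and $H_0=C(H)$.

Since $\ker C=\mathbb R^X$, we have $\dim H=\dim W+\dim H_0$.

**Lemma 2.**

*(i) $H_0\subseteq H$. For each $\eta\in H_0$, the function $x\mapsto\sum_a\eta(x,a)^2$ belongs to $W$.*

*(ii) For every $P\in\Theta$, each centered element of $H+\operatorname{im}B_P$ belongs to $H_0$.*

*Proof.* Choose affine coordinates $\theta_1,\dots,\theta_k$ on $\Theta$ whose origin is an interior passive kernel. Identify $V$ and $z$ with their Taylor series there. The coordinates of $z$ have zero constant terms. By analyticity and continuity, their linear relations as series are exactly their linear relations on $\Theta$. Define
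$$\alpha=\operatorname{trdeg}_{\mathbb C(\theta)}\mathbb C(\theta,V),\qquad\beta=\operatorname{trdeg}_{\mathbb C}\mathbb C(e^z).$$

*Step 1: $\alpha+\beta\ge\dim H$.* Let $h=\dim H$. By the definition of $H$, there are $h$ coordinates of $z$ that are linearly independent over $\mathbb Q$. Append $\rho\theta_1,\dots,\rho\theta_k$, where $\rho$ is real. Each possible rational relation involving the new series holds for at most one $\rho$, so we can choose $\rho$ such that all $h+k$ series are independent over $\mathbb Q$.

Their Jacobian has rank $k$, so Ax's theorem gives transcendence degree at least $h+2k$. Discarding the $k$ series $e^{\rho\theta_i}$, we get
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\theta,z,e^z)\ge h+k.$$
By (2), $z$ has entries in $\mathbb C(\theta,V)$. The left side is therefore at most $k+\alpha+\beta$.

*Step 2: $\alpha\le\dim(H\cap\operatorname{im}B_P)$ for every $P\in\Theta$.* Let $Z$ be an integer matrix with kernel $H$. By (2), $V$ solves
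$$ZB_PV=-Z\bar r_P,$$
a linear system with coefficients in $\mathbb C(\theta)$. Solving for the pivot variables shows that $\alpha$ is at most the nullity of $ZB_P$ over $\mathbb C(\theta)$. Specializing $\theta$ cannot decrease the nullity. Since $B_P$ is injective, the nullity at a given $P$ equals $\dim(H\cap\operatorname{im}B_P)$. In particular, taking $P$ passive gives $\alpha\le\dim W$.

*Step 3: $\beta\le\dim H_0$.* Both $H$ and $C$ are defined over $\mathbb Q$, so $H_0$ has a basis $\eta_1,\dots,\eta_j$ of integer vectors. For $\eta=\sum_i\varphi_i\eta_i$, we can therefore write
$$e^{\eta-\Lambda(\eta)}=\Phi(e^{\varphi_1},\dots,e^{\varphi_j}),$$
where $\Phi$ is a fixed vector of rational functions. Write $Cz=\sum_if_i\eta_i$. From $\Lambda(z)=0$ we obtain $z=Cz-\Lambda(Cz)$, and hence
$$e^z=\Phi(e^{f_1},\dots,e^{f_j}).\tag{3}$$
Thus $\beta\le j$.

Together, Steps 1–3 give
$$\dim H\le\alpha+\beta\le\dim W+\dim H_0=\dim H.$$
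Consequently $\alpha=\dim W$ and $\beta=j$. By (3), the series $e^{f_1},\dots,e^{f_j}$ are algebraically independent.

*Step 4: proof of (i).* Let $\ell$ be a row of $Z$. The relation $\ell\cdot z=0$ and (3) give
$$\prod_{x,a}\Phi_{x,a}(e^{f_1},\dots,e^{f_j})^{\ell(x,a)}=1.$$
By algebraic independence, this is an identity of rational functions. Evaluating it at arbitrary positive arguments and taking logarithms shows that $\eta-\Lambda(\eta)\in H$ for every $\eta\in H_0$. Replace $\eta$ by $\varepsilon\eta$. Since $\eta$ is centered,
$$\varepsilon\eta-\Lambda(\varepsilon\eta)=\varepsilon\eta-\frac{\varepsilon^2}{2m}\sum_a\eta(\cdot,a)^2+O(\varepsilon^3).$$
Both Taylor coefficients lie in $H$, which proves (i).

*Step 5: proof of (ii).* The subspaces $H_0$ and $H\cap\operatorname{im}B_P$ of $H$ meet only in zero, because $\operatorname{im}B_P$ has no nonzero centered element. By Step 2, the second has dimension at least $\alpha=\dim W$. Together they therefore span $H$. Any element of $H+\operatorname{im}B_P$ can thus be written as $\eta+B_Pv$ with $\eta\in H_0$. If it is centered, then so is $B_Pv$, and $v=0$. ∎

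We now construct the test functions. Fix a nonzero vector $\xi\in\mathbb R^{\mathcal A}$ with $\sum_a\xi_a=0$.

**Definition 4.** Let $D_s$ be the vector space of functions $d\in\mathbb R^X$ that vanish outside $X_s$ and for which $(x,a)\mapsto d(x)\xi_a$ belongs to $H_0$.

For a passive kernel $p$, write $(pv)(x)=\sum_tp(t|s)v(xt)$ for $x\in X_s$. Let $v_p=(I-\gamma p)^{-1}\bar r_p$. This is the expected return under $p$.

**Lemma 3.** *Let $t,t'\in N(s)$. The following functions on $X_s$, extended by zero, belong to $D_s$:*

*(a) $x\mapsto r(x,t)+\gamma v_p(xt)-r(x,t')-\gamma v_p(xt')$, for every passive $p\in\Theta$;*

*(b) $x\mapsto d(xt)^2$, for every $d\in D_t$.*

*Proof.* Let $w\in W$, and first let $p$ be an interior passive kernel. Put $g=(I-\gamma p)^{-1}w$ and $v=v_p+g$, so that $\bar r_p+w+B_pv=0$.

Define $P$ by changing $p$ at the state $s$ only. For each action $a$, add $\varepsilon\xi_a$ to the probability of $t$ and subtract it from the probability of $t'$. For small $\varepsilon\ne0$, we have $P\in\Theta$. Moreover,
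$$(\bar r_P+w+B_Pv)(x,a)=\varepsilon\,d_w(x)\,\xi_a,$$
where $d_w$ vanishes outside $X_s$ and, on $X_s$,
$$d_w(x)=r(x,t)+\gamma v(xt)-r(x,t')-\gamma v(xt').$$
The function $\bar r_P+w+B_Pv$ is thus centered. It also equals $z_P+w+B_P(v-V)$, which lies in $H+\operatorname{im}B_P$. Lemma 2(ii) gives $d_w\in D_s$. By continuity, this holds for all passive $p\in\Theta$.

Taking $w=0$ proves (a). Subtracting $d_0$ from $d_w$ shows that $x\mapsto g(xt)-g(xt')$ belongs to $D_s$.

For (b), take $w=d^2$, which lies in $W$ by Lemma 2(i). Every state has at least two successors, so we can choose $t'\ne t$ and a passive kernel $p$ that never enters $t$. Since $w$ vanishes outside $X_t$, we have $pw=0$ and hence $g=w$. Therefore $g(xt)-g(xt')=d(xt)^2$. ∎

For $x,y\in X_s$, write $x\approx y$ if $d(x)=d(y)$ for all $d\in D_s$.

**Lemma 4.** *If $x\approx y$, then $x\sim y$.*

*Proof.* Call $x\in X_s$ *null* if $d(x)=0$ for all $d\in D_s$. By Lemma 3(b), the successors of a null state are null. By Lemma 3(a), at a null state the quantity $r(x,t)+\gamma v_p(xt)$ does not depend on $t$, so it equals its $p$-average $v_p(x)$. Telescoping shows that all infinite paths from a null state have the same return.

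Now let $x\approx y$ in $X_s$, and let $t\in N(s)$. By Lemma 3(b),
$$\big(d(xt)-d(yt)\big)\big(d(xt)+d(yt)\big)=0\quad\text{for all }d\in D_t.$$
One of these two linear forms must vanish on all of $D_t$. If it is the first, then $xt\approx yt$. If it is the second, apply it to the functions supplied by Lemma 3(b). This gives
$$d'(xtt')^2+d'(ytt')^2=0\quad\text{for all }t'\in N(t),\ d'\in D_{t'}.$$
We have shown:
$$xt\approx yt,\quad\text{or all successors of }xt\text{ and }yt\text{ are null.}\tag{4}$$

Put $\Delta_p(x,y)=v_p(x)-v_p(y)$. By Lemma 3(a), the right side of the next equation does not depend on $t$. It therefore equals its $p$-average, which is the left side:
$$\Delta_p(x,y)=r(x,t)-r(y,t)+\gamma\Delta_p(xt,yt).\tag{5}$$

Follow an infinite path $\omega=t_1t_2\cdots$ from $s$, with $x_i=xt_1\cdots t_i$ and $y_i=yt_1\cdots t_i$. There are two cases.

*Case A: $x_i\approx y_i$ for all $i$.* Iterating (5) gives $\Delta_p(x,y)=G(x;\omega)-G(y;\omega)$ for every passive $p$.

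*Case B: there is a first index $j\ge1$ with $x_j\not\approx y_j$.* By (4), all successors of $x_j$ and $y_j$ are null. The difference of the returns from $x_j$ and $y_j$ thus depends only on the next state $t'$. Call it $b_{t'}$. Iterating (5) gives, for every passive $p$,
$$\Delta_p(x,y)=\sum_{i<j}\gamma^i\big[r(x_i,t_{i+1})-r(y_i,t_{i+1})\big]+\gamma^j\sum_{t'}p(t'|t_j)\,b_{t'}.\tag{6}$$

Fix any state $t^*$, and choose $\omega$ with $t_i\ne t^*$ for all $i\ge1$. In either case, the resulting formula for $\Delta_p(x,y)$ does not involve the row $p(\cdot|t^*)$. Since $t^*$ was arbitrary, $\Delta_p(x,y)$ is a constant $\Delta$, independent of $p$.

Finally, let $\omega$ be any path. In Case A, the difference of returns along $\omega$ is $\Delta$. In Case B, choose $p$ with $p(t_{j+1}|t_j)=1$. The right side of (6) is then the difference of returns along $\omega$, and it again equals $\Delta$. Hence $x\sim y$. ∎

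*Proof (of Theorem 1).* Suppose that $x,y\in X_s$ have the same action distribution for every $P$. The integer equations $\zeta(x,a)=\zeta(y,a)$ then hold on $H$, and thus on $H_0$. So $x\approx y$, and $x\sim y$ by Lemma 4.

For each inequivalent pair, the map $P\mapsto\pi_P(\cdot|x)-\pi_P(\cdot|y)$ is therefore not identically zero. It is continuous on $\Theta$ and analytic on the connected interior, so its zero set is closed and has measure zero. By Lemma 1, the non-revealing kernels are exactly the union of these finitely many sets. ∎

### 4.3 Active Learning with a Stopping Rule

Theorem 1 allows the learner to merge trajectories as well as separate them. This leads to the following procedure, which answers (P2).

> **Algorithm 1: Extend and Merge**
>
> 1. **Initialize:** Let the set $\mathcal T$ of representatives be empty. Put the one-state trajectories $s_0\in\mathcal S_0$ in a queue.
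> 2. **Query:** Remove a trajectory $\tau$ from the queue and obtain $\pi_{\mathrm h}(\cdot|\tau)$. Let $s$ be its last state.
> 3. **Merge or Extend:** If some $\tau'\in\mathcal T$ ends in $s$ and has the same action distribution, set $\operatorname{rep}(\tau)=\tau'$. Otherwise, add $\tau$ to $\mathcal T$, set $\operatorname{rep}(\tau)=\tau$, and enqueue $\tau t$ for every $t\in N(s)$.
> 4. **Iterate/Terminate:** If the queue is nonempty, return to Step 2. Otherwise, output the automaton on $\mathcal T$ with transitions $(\tau,t)\mapsto\operatorname{rep}(\tau t)$.

The algorithm does not need $n$, $P$ or $\gamma$. It uses the answers only through equality tests, which are the negative-example tests of [16].

To turn its output into a reward machine, color $\mathcal S$ with $\chi$ colors so that distinct states with a common successor have different colors. On a grid with moves to the four neighbors, and possibly self-loops, the coloring $(i,j)\mapsto i+2j \bmod 5$ gives $\chi\le5$.

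> **Theorem 2 (Linear Query Complexity).** Suppose that $P$ is revealing for an unknown labeled machine with $n$ nodes. Let $n^*$ be the number of nodes of a minimal policy-equivalent machine.
>
> (a) Algorithm 1 stops after at most $|\mathcal S|+nE$ queries and outputs the task automaton.
>
> (b) Given $P$, a policy-equivalent labeled machine with at most $\chi n^*+1$ nodes can then be computed with polynomially many arithmetic operations and logarithms.
>
> (c) Given $P$ and $\gamma$, a minimal policy-equivalent labeled machine can be found with no further queries.

*Proof.* (a) Since $P$ is revealing, Step 3 merges $\tau$ with $\tau'$ exactly when $x_\tau\sim x_{\tau'}$. At most $n$ representatives can therefore end in a given state $s$, and each creates $|N(s)|$ queries. This gives the bound. By Lemma 1, the recorded transitions are those of the task automaton. At termination, the represented classes include the initial ones and are closed under transitions. They are thus all the reachable classes.

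(b) The representatives ending in $s$ have distinct action distributions. They must reach distinct nodes in any policy-equivalent machine, so there are at most $n^*$ of them. Number them $\tau_{s,1},\tau_{s,2},\dots$. For each one, solve the linear system
$$\sum_tP(t|s,a)\,\hat r_{s,i}(t)=\log\big(m\,\pi_{\mathrm h}(a|\tau_{s,i})\big),\qquad a\in\mathcal A.\tag{7}$$
A solution exists: by (1), one is $r(x,t)+\gamma V(xt)-V(x)$, where $x=x_{\tau_{s,i}}$.

Build a machine with the identity labeling, one initial node, and nodes $(c,i)$ for each color $c$ and each $i\le n^*$. On reading $s_0\in\mathcal S_0$, the initial node moves to the color of $s_0$ and the index of $\operatorname{rep}(s_0)$. On reading $t$, the node $(c,i)$ finds the unique predecessor $s$ of $t$ with color $c$. It outputs $\hat r_{s,i}(t)$ and moves to the color of $t$ and the index of $\operatorname{rep}(\tau_{s,i}t)$. Entries that this leaves undefined are never used and may be filled arbitrarily.

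This machine tracks the task automaton. By (7), the zero value function solves (1) on its reachable product states, with policy $\pi_{\mathrm h}$.

(c) Every machine can be written with the identity labeling without adding nodes. Enumerate transition tables over the alphabet $\mathcal S$ in order of increasing size. Run each table in parallel with the learned automaton, and list the reachable pairs $(\hat x,\tau)$, where $\hat x=(s,\hat u)$ and $\tau\in\mathcal T$. By (1), the table has a policy-equivalent output function exactly when the equations
$$\sum_tP(t|s,a)\big[\hat r(\hat u,t)+\gamma\hat V(\hat xt)\big]-\hat V(\hat x)=\log\big(m\,\pi_{\mathrm h}(a|\tau)\big),$$
over all these pairs and all actions, have a solution $(\hat r,\hat V)$. This is a finite linear system. The first table that passes gives a minimal machine. ∎

We do not claim that the search in (c) takes polynomial time.

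For scale, a four-node task on a $4\times4$ grid with at most five successors per cell needs at most $336$ queries under any revealing kernel. For a patrol task of that size, [16] reports about $382{,}000$ trajectories for exhaustive search and $10{,}300$ for its active method. We have not tested the particular kernel used there.

### 4.4 Learning from Raw Demonstrations

We turn to (P3). The learner now sees only independent state trajectories of the expert, without the actions. For $x\in X_s$, let
$$q_x(t)=\sum_a\pi_P(a|x)P(t|s,a),\qquad c_x(t)=r(x,t)+\gamma V(xt).$$
Thus $q_x$ is the law of the next state. For $x,y\in X_s$, equations (1) give
$$\langle q_x-q_y,\,c_x-c_y\rangle=\sum_a\big(\pi_P(a|x)-\pi_P(a|y)\big)\log\frac{\pi_P(a|x)}{\pi_P(a|y)}.\tag{8}$$
The right side is positive unless the two action distributions agree. Hence $q_x=q_y$ if and only if $\pi_P(\cdot|x)=\pi_P(\cdot|y)$.

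We say that the instance has *margin* $\mu$ if $\|q_x-q_y\|_1\ge\mu$ for all inequivalent $x,y$ with the same MDP state. By Theorem 1, every machine has a positive margin under almost every kernel. This margin can be extremely small, as Section 5.2 shows.

Part (a) below is the state-merging method of [7,14], adapted to our setting. Part (b) shows that a small perturbation of the rewards, in the spirit of smoothed analysis [17], makes the margin large enough for it.

> **Theorem 3 (Finite Data).** Let $\varepsilon,\delta\in(0,1)$ and $K=|\mathcal S|+nE$.
>
> (a) Given $n$, a margin $\mu\in(0,1]$ and a horizon $T$, a polynomial-time learner uses
> $$O\!\left(\frac{K^2}{\varepsilon\mu^2}\Big(|\mathcal S|+\log\frac K\delta\Big)\right)$$
> demonstrations of $T+1$ states. With probability at least $1-\delta$, it returns a correct partial copy of the task automaton that is defined on the first $T$ states of a new demonstration with probability at least $1-\varepsilon$.
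>
> (b) Let $P\in\Theta$ be any kernel such that $\max_{a,b,t}|P(t|s,a)-P(t|s,b)|\ge\kappa>0$ for every $s$. Keep the transitions of the machine, and add independent $\mathcal N(0,\sigma^2)$ noise to its reward for each pair $(u,t)\in\mathcal U\times\mathcal S$. With probability at least $1-\delta$, distinct elements of each $X_s$ are inequivalent, and the instance has margin
> $$\mu=\frac{(1-\gamma)\,\pi_{\min}\,\Gamma^2}{4R},\qquad \Gamma=\frac{\delta\kappa}{n^3|\mathcal S|^2}\Big(\frac1\sigma+\frac1{1-\gamma}\Big)^{-1}.$$
> Here $R$ is the largest absolute reward and $\pi_{\min}$ is the smallest action probability of the perturbed expert.

In (b), the task automaton is the reachable product of the environment with the original machine's transition structure. The perturbation leaves that structure unchanged.

*Proof.* (a) Maintain a correct partial automaton, with an estimate of $q$ for each known class. Count the entry into an initial state as a transition, so that there are at most $K$ transitions to learn.

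In each round, draw $J$ new demonstrations. Follow the first $T$ states of each until it takes an undefined transition. If fewer than $\varepsilon J/2$ demonstrations do so, stop. Otherwise, some undefined transition stops at least $\varepsilon J/(2K)$ of them. These have all reached the same class, so by the Markov property their next states are independent samples from its distribution $q$.

Take $J$ to be a sufficiently large constant times $K\varepsilon^{-1}\mu^{-2}(|\mathcal S|+\log(K/\delta))$. By Hoeffding's inequality, applied to all subsets of $\mathcal S$, the empirical distribution is within $\mu/5$ of $q$ in $\ell_1$, except with probability $\delta/(2K+2)$. Compare it with the stored estimates at the same MDP state, using the threshold $\mu/2$. This correctly identifies a known class or detects a new one.

Each round except the last defines a transition, so there are at most $K+1$ rounds. If the probability of taking an undefined transition exceeds $\varepsilon$, a Chernoff bound shows that the round stops with probability at most $e^{-\varepsilon J/8}\le\delta/(2K+2)$. A union bound completes the proof.

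(b) Let $M=n|\mathcal S|$. We change variables from the rewards $r\in\mathbb R^{\mathcal U\times\mathcal S}$ to
$$c(u,t)=r(u,t)+\gamma V(t,u^+),\qquad u^+=\delta_{\mathbf u}(u,L(t)).$$
By (1), $r=\Psi(c):=c-\gamma F(c)$, where
$$F(c)(u,t)=\log\frac1m\sum_a\exp\Big(\sum_{t'}P(t'|t,a)\,c(u^+,t')\Big).$$
The Jacobian $F'$ is a stochastic matrix. Hence $\gamma F$ is a contraction, and $\Psi$ is a diffeomorphism with positive Jacobian determinant. If $\phi$ is the Gaussian density of $r$, then $c$ has density $f=(\phi\circ\Psi)\det\Psi'$.

Let $g$ be the standardized noise vector. For any coordinate $j$,
$$\partial_j\log f=-\sigma^{-1}\langle g,\partial_j\Psi\rangle-\gamma\operatorname{tr}\big((\Psi')^{-1}\partial_jF'\big).$$
The entries of $\Psi'$ lie in $[-1,1]$, and each row of $(\Psi')^{-1}$ has $\ell_1$ norm $1/(1-\gamma)$. Each row of $F'$ is a mixture of fixed distributions with weights $\pi_P(a|x)$, and $|\partial_j\log\pi_P(a|x)|\le1$. So each row of $\partial_jF'$ has $\ell_1$ norm at most $1$. It follows that
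$$\int|\partial_jf|\le M\Big(\frac1\sigma+\frac1{1-\gamma}\Big).\tag{9}$$

Fix $x=(s,u)$ and $y=(s,u')$ with $u\ne u'$. Choose actions $a,b$ as in the hypothesis on $\kappa$. The log-odds of $a$ against $b$ at $x$ and at $y$ differ by
$$\ell(c)=\sum_t\big(P(t|s,a)-P(t|s,b)\big)\big(c(u,t)-c(u',t)\big).$$
This linear form has a coefficient of absolute value at least $\kappa$, say at coordinate $j$. On each line in that direction, the set $\{|\ell|<\Gamma\}$ has length at most $2\Gamma/\kappa$. On almost every such line $f$ is integrable, so its supremum is at most half the integral of $|\partial_jf|$ along the line. By Fubini's theorem and (9),
$$\Pr\big[|\ell(c)|<\Gamma\big]\le\frac{\Gamma M}{\kappa}\Big(\frac1\sigma+\frac1{1-\gamma}\Big)=\frac{\delta}{n^2|\mathcal S|}.$$

With probability at least $1-\delta$, we thus have $|\ell(c)|\ge\Gamma$ for all pairs. The right side of (8) is then at least
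$$\pi_{\min}\sum_a\Big(\log\frac{\pi_P(a|x)}{\pi_P(a|y)}\Big)^2\ge\frac{\pi_{\min}\Gamma^2}{2}.$$
Since $\|c_x-c_y\|_\infty\le2R/(1-\gamma)$, the margin follows. Inequivalence follows from Lemma 1. ∎

## 5 Hard Examples

We now show that Theorem 2 needs both a revealing kernel and exact answers. Both examples adapt the combination lock of [1,11]. They use the identity labeling and rewards in $\{0,1\}$.

The counting argument is the same in each. We construct $2^k$ machines, no two of them policy-equivalent. We also give a reference answer to each query that is valid for all but at most one machine. If the machine is chosen uniformly, then a learner making $J$ queries succeeds with probability at most $(J+1)/2^k$. To see this, fix its random choices and run it on the reference answers. This run is valid for all but at most $J$ machines, and its output is correct for at most one.

### 5.1 Example 1: a symmetric environment

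> **Proposition 1.** Let $\mathcal S=\mathcal A=\{0,1\}$, $N(s)=\mathcal S$ and $\mathcal S_0=\{0\}$. Let action $a$ lead to state $a$ with a fixed probability $\rho\in(1/2,1)$. Learning machines with $2k+3$ nodes up to policy equivalence, with success probability $1/2$, requires at least $2^{k-1}-1$ exact queries.

*Proof.* For $v\in\{0,1\}^k$, the machine reads the initial state and $k$ further states without paying a reward. If those $k$ states spell $v$, it pays $1$ for entering state $1$ on the next step. Otherwise, it pays $1$ for entering state $0$. All later rewards are zero. Two nodes per level record whether the word matches so far, which gives $2k+3$ nodes in total.

Both final choices have soft value $\log\frac12(e^\rho+e^{1-\rho})$. By backward induction, all earlier action distributions are uniform. Take as reference the machine that always pays for state $0$ at that step. The history policy of machine $v$ differs from it at the single trajectory $0v$. The counting argument applies. ∎

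By Theorems 1 and 2, almost every perturbation of this kernel, however small, reduces the number of exact queries to $O(k)$.

### 5.2 Example 2: limited precision

> **Proposition 2.** Let $\mathcal S=\{0,1,2\}$, $N(s)=\mathcal S$ and $\mathcal S_0=\{2\}$. Let $P$ be any kernel for which $P(\cdot|2,a)$ depends on $a$. Suppose that each returned probability may have an adversarial error of at most $(5/8)^{2^k-1}$. Learning machines with $13k+5$ nodes up to policy equivalence, with success probability $1/2$, requires at least $2^{k-1}-1$ queries.

*Proof.* A *block* is a word in $\{0,1\}^*2$. For a block $w$ and nodes $g,h$, let $\mathrm{Test}(w;g,h)$ be the entry node of a gadget that reads one block with zero reward. It then moves to $g$ if the block was $w$, and to $h$ otherwise. The gadget needs $|w|+1$ nodes: one for each proper prefix of $w$, and one for a mismatch.

Write $\nu(u)=V(2,u)$ and $\epsilon=\nu(g)-\nu(h)$. In the gadget $\mathrm{Test}(w;h,h)$, the value, the policy $\pi^0$ and the next-state law $q^0$ depend only on the MDP state, and they do not depend on $w$.

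Replacing the first $h$ by $g$ changes reachable values only along $w=t_1\cdots t_j$. Let $t_0=2$, and let $e_i$ be the change after $i$ symbols. Then $e_j=\epsilon$ and
$$e_{i-1}=\log\sum_a\pi^0(a|t_{i-1})\exp\big(\gamma P(t_i|t_{i-1},a)\,e_i\big).$$
Each $e_i$ therefore lies between $0$ and $\epsilon$. Jensen's inequality and Hoeffding's lemma give
$$0\le e_{i-1}-\gamma q^0(t_i|t_{i-1})\,e_i\le\epsilon^2/8.$$
Iterating,
$$0\le e_0-\gamma^j\epsilon\prod_{i=1}^jq^0(t_i|t_{i-1})\le j\epsilon^2/8.\tag{10}$$

Choose $t^*$ such that $P(t^*|2,a)$ depends on $a$. Let $h_0$ be a sink with zero rewards. Let $g_0$ pay $1$ if the next state is $t^*$, and then move to $h_0$. At state $2$, the policy is uniform at $h_0$ and nonuniform at $g_0$. Define
$$g_{i+1}=\mathrm{Test}(00102;g_i,h_i),\qquad h_{i+1}=\mathrm{Test}(01002;g_i,h_i),$$
and put $\epsilon_i=|\nu(g_i)-\nu(h_i)|$.

Starting from state $2$, the two blocks traverse the same five edges in different orders. Their products in (10) are equal, so $\epsilon_{i+1}\le\frac58\epsilon_i^2$. Since $\epsilon_0\le1$, we obtain $\epsilon_k\le(5/8)^{2^k-1}$.

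For $v\in\{0,1\}^k$, let machine $v$ read the initial state and move to $\mathrm{Test}(v2;g_k,h_k)$. It has $1+(k+2)+12k+2=13k+5$ nodes. The trajectory $2v2(00102)^k$ reaches $g_0$ in machine $v$, and $h_0$ in every other machine. Hence no two of the machines are policy-equivalent.

As reference, take the machine that moves to $h_k$ after any first block. Consider a trajectory that does not begin with $2v2$. There, each $Q$-value of machine $v$ differs from the reference by a number between $0$ and $\nu(g_k)-\nu(h_k)$. The log-probabilities, and hence the probabilities, differ by at most $\epsilon_k$. The reference answer is therefore valid for all but at most one machine, and the counting argument applies. ∎

If the single reward in this example is scaled by a small factor, the difference $\epsilon_k$ vanishes to order at least $2^k$ in that factor. Thus no expansion of the policy to a fixed order in the rewards could prove Theorem 1.

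## 6 Discussion and conclusion

We have shown that the task memory of a maximum entropy agent is visible in its current action distribution in almost every environment. This gives a converse to the negative-example principle of [15,16]. It replaces an exponential set of trajectories by linearly many queries, and it supplies a stopping rule that needs no bound on the machine. It also bears on the question raised in [16] about information states. Under a revealing kernel, the current state and action distribution form a minimal information state for the task, and the automaton they define remains sufficient for every other kernel on the same graph.

The scope of the results is limited in several ways. Theorem 1 concerns kernels in which all actions at a state share their possible successors, and it does not certify any particular kernel. It gives no lower bound on the differences that the learner must detect, and Proposition 2 shows that they can be doubly exponentially small. Theorem 3 avoids this by perturbing the reward of every node–state pair. Its bound is polynomial in $1/\pi_{\min}$, so it weakens as the expert becomes deterministic. Finally, we do not claim that the labeling function or the minimal machine is unique. The object that is uniquely determined is the task automaton.

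Two questions remain. One is to characterize the action-dependent support patterns for which almost every kernel is revealing. The other is to find natural classes of sparse tasks for which perturbing the dynamics alone gives an inverse polynomial margin.

## References

1. Angluin, D.: A note on the number of queries needed to identify regular languages. Information and Control 51 (1981)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75 (1987)
3. Angluin, D., Becerra-Bonache, L., Dediu, A.H., Reyzin, L.: Learning finite automata using label queries. In: ALT (2009)
4. Ax, J.: On Schanuel's conjectures. Annals of Mathematics 93, 252–268 (1971)
5. Cao, H., Cohen, S.N., Szpruch, Ł.: Identifiability in inverse reinforcement learning. In: NeurIPS (2021)
6. Cipollone, R., Jonsson, A., Ronca, A., Talebi, M.S.: Provably efficient offline reinforcement learning in regular decision processes. In: NeurIPS (2023)
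7. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. Journal of Machine Learning Research 5 (2004)
8. Freund, Y., Kearns, M., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: Efficient learning of typical finite automata from random walks. Information and Computation 138 (1997)
9. Kirby, J.: The theory of the exponential differential equations of semiabelian varieties. Selecta Mathematica 15 (2009)
10. Mahajan, G., Kakade, S., Krishnamurthy, A., Zhang, C.: Learning hidden Markov models using conditional samples. In: COLT (2023)
11. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies. Princeton University Press (1956)
12. Murjani, K., Patel, N.: Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527 (2026)
13. Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations: theory and application to reward shaping. In: ICML (1999)
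14. Ron, D., Singer, Y., Tishby, N.: On the learnability and usage of acyclic probabilistic finite automata. Journal of Computer and System Sciences 56 (1998)
15. Shehab, M.L., Aspeel, A., Ozay, N.: Learning reward machines from partially observed policies. arXiv:2502.03762 (2025)
16. Shehab, M.L., Aspeel, A., Ozay, N.: Active reward machine inference from raw state trajectories. arXiv:2604.07480 (2026)
17. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51 (2004)
18. Toro Icarte, R., Klassen, T.Q., Valenzano, R., McIlraith, S.A.: Using reward machines for high-level task specification and decomposition in reinforcement learning. In: ICML (2018)
19. Xu, Z., Gavran, I., Ahmad, Y., Majumdar, R., Neider, D., Topcu, U., Wu, B.: Joint inference of reward machines and policies for reinforcement learning. In: ICAPS (2020)
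20. Xu, Z., Wu, B., Ojha, A., Neider, D., Topcu, U.: Active finite reward automaton inference and reinforcement learning using queries and counterexamples. In: CD-MAKE (2021)
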